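# On Model Selection Consistency of Lasso for Ising Models at All Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lasso, without post-thresholding, for recovering a random regular (RR) graph with $p$ vertices and degree $d$ from samples of an Ising model with uniform coupling $\theta>0$. Meng, Obuchi and Kabashima gave a guarantee in the paramagnetic phase and left the ferromagnetic phase open. We prove that for every $d\ge4$ Lasso is model selection consistent at **every** temperature. Its sample complexity is $\log p/(v\rho^2)$ up to absolute constants, where $v$ and $\rho$ are the spin variance and the edge correlation coefficient in the plus state of the regular tree. In the paramagnetic phase this is $\log p/\tanh^2\theta$, which improves the earlier bound by a factor of order $d$ and is optimal among all estimators. In the ferromagnetic phase the regularization parameter must stay away from zero. The condition $d\ge4$ cannot be dropped. Finally, subtracting from each sample its own magnetization reduces the sample complexity to $\log p/(\rho\min\{\rho,v\})$. We prove that this rate is optimal among all estimators at every temperature.

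## 1 Introduction

The ferromagnetic Ising model on a graph $G=(V,E)$ with $V=\{1,\dots,p\}$ and coupling $\theta>0$ is the distribution

$$\mu_G(x)=\frac{W_G(x)}{Z_G},\qquad W_G(x)=\exp\Big\{\theta\sum_{\{j,k\}\in E}x_jx_k\Big\},\qquad x\in\{-1,+1\}^p. \tag{1}$$

Ising model selection asks for $E$ given $n$ independent samples. Neighborhood Lasso is among the simplest methods for this task. It regresses each spin linearly on the others with an $\ell_1$ penalty and reports the nonzero coefficients.

The linear model is mis-specified, so the success of Lasso needs an explanation. Meng, Obuchi and Kabashima [15, Theorem 1] gave one for RR graphs in the paramagnetic phase, $(d-1)\tanh\theta<1$. On a tree in that phase the population least-squares coefficients are supported on the true neighbors, and Lasso can be viewed as a small perturbation of least squares. Their theorem takes a penalty of order at most $\tanh\theta/\sqrt d$ and therefore needs order $d\log p/\tanh^2\theta$ samples. They name the ferromagnetic phase as an open direction.

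In the ferromagnetic phase every spin is correlated with every other, and Lasso with a small penalty does fail. We show that it succeeds for penalties in a window bounded away from zero. Long-range order adds almost the same amount to the correlation of the residual with every spin, and the penalty can absorb that amount.

### 1.1 Our Contributions

The quantities $v$ and $\rho$ are explicit functions of $(d,\theta)$, defined in Section 3.1. In the paramagnetic phase, $v=1$ and $\rho=\tanh\theta$.

(a) For every $d\ge4$ and every $\theta>0$, Lasso recovers an RR graph from $O(\log p/(v\rho^2))$ samples. The same holds for $d=3$ up to and including the critical point, and at all temperatures when the girth is large. (Theorem 1)

(b) The paramagnetic rate $\log p/\tanh^2\theta$ also holds non-asymptotically under a codegree condition, which allows growing degrees. (Theorem 2)

(c) No tuning rule improves the rate in (a). Every penalty outside an explicit window fails. For $d=3$ at low temperature, one triangle defeats every penalty. (Theorem 3)

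(d) For every $d\ge4$ and $\theta>0$, the optimal sample complexity over all estimators is $\Theta(\log p/(\rho\min\{\rho,v\}))$. Lasso attains it after each sample is centered. (Theorem 4)

*Remark* 1: The proof in [15] applies tree formulas to the RR graph. Exact recovery concerns every vertex, including those on short cycles, where these formulas do not hold. For example, on a 4-cycle the limiting incoherence norm is at least $\tanh2\theta$, whereas the tree value is $\tanh\theta$. Our proofs account for the cycles and use no result of [15].

### 1.2 Related Works

For the paramagnetic phase, a non-rigorous replica calculation [14] predicts that order $\lambda^{-2}\log p$ samples suffice for a fixed penalty $0<\lambda<\tanh\theta$. Theorem 1(b) proves this order for $\lambda\le\frac12\tanh\theta$.

Ravikumar, Wainwright and Lafferty [18] analyzed $\ell_1$-regularized logistic regression under an incoherence assumption. Bento and Montanari [3] showed that, with a vanishing penalty, it fails on RR graphs at low temperature. They also noted that such graphs can be learned by thresholding correlations. Other estimators learn all bounded-degree graphs at all temperatures [5, 21]. Learnability from $O_{d,\theta}(\log p)$ samples is therefore known. Our results concern Lasso itself and the exact order of the dependence on $(d,\theta)$.

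Worst-case lower bounds are given in [19]. Counting arguments for random graphs, which we adapt for half of Theorem 4(b), appear in [2]. Centering is in the spirit of the heuristic proposals of [6, 17] to treat pure states separately.

Montanari, Mossel and Sly [16] identified the local limit of (1) around almost every vertex. We need the limit around every pair of vertices, and prove it directly. Related control within a phase was obtained at sufficiently low temperature by Gheissari and Sinclair [9]; see [4, 8] for recent work on low-temperature dynamics. Our proof combines three known ideas: planting [1], the loop-series lower bound on $Z_G$ [20], and a doubly exponential tail bound on trees of the kind used in [13]. The Lasso analysis uses the primal-dual witness method [18, 22], with entrywise control of the Gram matrix as in [12].

### 1.3 Notations

Put $t=\tanh\theta$, $D=d-1$ and $d'=d-2$, with $d\ge3$ throughout. For a vertex $r$, its neighborhood is $S=\mathcal N(r)$, and $\mathcal N[r]=S\cup\{r\}$. For a matrix, $\|\cdot\|_\infty$ is the maximum absolute row sum. The average over the samples is $\widehat{\mathbb E}$. The letters $C$ and $c$ denote positive absolute constants.

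## 2 Problem Setup

An RR graph is uniform among simple $d$-regular graphs on $V$, with $dp$ even. Except in Theorem 2, $d$ and $\theta$ are fixed and $p\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

For each $r\in V$, Lasso computes

$$\hat\beta^{\,r}\in\arg\min_{\beta\in\mathbb R^{V\setminus r}}\ \tfrac12\widehat{\mathbb E}\Big(x_r-\sum_{k\ne r}\beta_kx_k\Big)^2+\lambda\|\beta\|_1, \tag{2}$$

with ties broken by any fixed rule.

**Definition 1** (*success*). Lasso *succeeds at $r$* if $\hat\beta^{\,r}$ is positive on $\mathcal N(r)$ and zero elsewhere. It *succeeds* if it succeeds at every $r$.

**Definition 2** (*centering*). *Centered Lasso* is (2) after each sample $x$ is replaced by $x-(p^{-1}\sum_jx_j)\mathbf 1$.

## 3 Main results

### 3.1 Preliminary Results

Let $f(y)=\operatorname{atanh}(t\tanh y)$. This function is odd, increasing, and strictly concave on $[0,\infty)$, with $f'\le t$ and $|f|\le\theta$. Let $h$ be the largest solution of $h=f(Dh)$. Then $h>0$ exactly when $Dt>1$. Define

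$$m=\tanh(dh),\qquad v=1-m^2,\qquad \rho=f'(Dh). \tag{3}$$

The plus state on the $d$-regular tree is the Markov chain with marginal $\pi(x)\propto e^{dhx}$ and kernel $P(x,x')=\text{const}\cdot e^{\theta xx'+Dhx'-hx}$. The marginal has mean $m$ and variance $v$. The second eigenvalue of $P$ is $\frac12[\tanh(Dh+\theta)-\tanh(Dh-\theta)]=\rho$. Hence one step copies the current spin with probability $\rho$ and otherwise draws afresh from $\pi$. The law of an edge is

$$\pi_2(x,x')=\pi(x)\pi(x')\big(1+\rho(x-m)(x'-m)/v\big)\ \propto\ e^{\theta xx'+Dh(x+x')}. \tag{4}$$

**Lemma 1.** *We have $0<D\rho\le1/\cosh(Dh)$ and $\rho\le e^{4\theta}v$. If $d\ge4$, then $m^2\rho^2/v\le(1-\rho)^2/d'^2$.*

*Proof.* See Appendix A. ∎

For a symmetric matrix $Q$, a vertex $r$ and a penalty $\lambda$, define the candidate solution and its residual correlations by

$$\beta=Q_{SS}^{-1}(Q_{Sr}-\lambda\mathbf 1),\qquad g_k=Q_{kr}-Q_{kS}\beta. \tag{5}$$

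Thus $g_k=\lambda$ on $S$. We parametrize the penalty by

$$\lambda(\gamma)=m^2(1-d\beta_\gamma)+\gamma v\rho,\qquad \beta_\gamma=\frac{(1-\gamma)\rho}{1+D\rho^2}. \tag{6}$$

**Lemma 2.** *On the tree, where $Q_{jk}=m^2+v\rho^{\operatorname{dist}(j,k)}$, the penalty $\lambda(\gamma)$ gives $\beta=\beta_\gamma\mathbf 1$ and*
$$g_k=m^2(1-d\beta_\gamma)+\gamma v\rho^{\operatorname{dist}(r,k)}\qquad(k\ne r).$$

*Proof.* At distance $s\ge1$ from $r$,
$$Q_{kr}-\beta_\gamma\sum_{j\in S}Q_{kj}=m^2(1-d\beta_\gamma)+v\rho^{s-1}\big(\rho-(1+D\rho^2)\beta_\gamma\big).$$
This equals $\lambda(\gamma)$ for $s=1$. ∎

The lemma points to the window $0<\gamma<1$, whose endpoints are

$$\lambda(0)=\frac{m^2(1-\rho)(1-D\rho)}{1+D\rho^2},\qquad \lambda(1)=m^2+v\rho.$$

By Lemma 1, $\lambda(0)>0$ exactly in the ferromagnetic phase $Dt>1$.

### 3.2 Lasso without Centering

**Theorem 1** (RR graphs, all temperatures). *There is an absolute constant $C$ with the following property. In each case below, w.h.p. the RR graph is such that, for every $\delta\in(0,1)$, Lasso has unique solutions and succeeds with probability at least $1-\delta$.*

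*(a) $d\ge4$, $\theta>0$ is arbitrary, $\lambda=\lambda(2/5)$, and*
$$n\ge\frac{C}{v\rho^2}\log\frac p\delta .$$

*(b) $d\ge3$, $Dt\le1$, $\lambda\in(0,t/2]$ is fixed, and $n\ge C\lambda^{-2}\log(p/\delta)$.*

*(c) $d\ge3$, $\theta>0$ is arbitrary, $\lambda=\lambda(\gamma)$ for a fixed $\gamma\in(0,1)$, the graph is conditioned to have girth at least a suitable constant $g_0(d,\theta,\gamma)$, and*
$$n\ge \frac{C}{\gamma^2(1-\gamma)^2v\rho^2}\log\frac p\delta.$$

*Remark* 2: With $\lambda=t/2$, part (b) needs order $t^{-2}\log p$ samples, against $d\,t^{-2}\log p$ in [15]. For $t$ of order $1/d$, this replaces $d^3\log p$ by $d^2\log p$.

**Theorem 2** (growing degree). *Let $G$ be any $d$-regular graph in which two distinct vertices have at most $\chi\ge1$ common neighbors. If $\chi t\le(1-Dt)/2400$, then Lasso with $\lambda=t/2$ succeeds with probability at least $1-\delta$ whenever $n\ge Ct^{-2}\log(p/\delta)$.*

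*Remark* 3: If $d\to\infty$ and $d=o(p)$, a fixed set of $s$ edges lies in the RR graph with probability $(1+o(1))(d/p)^s$ [11]. Counting copies of $K_{2,7}$ then gives $\chi\le6$ w.h.p. for $d\le p^{1/3}$. In that range Theorem 2 applies whenever $Dt\le1-C/d$.

In the converse results, probabilities are over both the graph and the samples.

**Theorem 3** (limits of Lasso). *Let $d\ge3$ and $\theta>0$, and let each vertex use its own data-dependent penalty $\lambda_r\ge0$.*

*(a) If all $\lambda_r$ stay a fixed positive distance away from $[\lambda(0),\lambda(1)]$, the success probability tends to $0$ for every sequence $n=n(p)$.*

*(b) If $n\le c\log p/(v\rho^2)$, the success probability tends to $0$.*

*(c) If $d=3$ and $\theta$ is large enough, the success probability is at most $e^{-4/3}+o(1)$ for every sequence $n=n(p)$.*

*Remark* 4: By (a), a vanishing penalty fails throughout the ferromagnetic phase. Together with Theorem 1(c), part (a) determines the admissible window, up to its endpoints, in the limit of large girth.

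### 3.3 Lasso with Centering

**Theorem 4** (optimal sample complexity). *Let $\theta>0$.*

*(a) For $d\ge4$, w.h.p. the RR graph is such that centered Lasso with $\lambda=v\rho/2$ succeeds with probability at least $1-\delta$ whenever*
$$n\ge\frac{C}{\rho\min\{\rho,v\}}\log\frac p\delta .$$

*(b) For $d\ge3$ and $n\le\log p/(4\rho\min\{\rho,v\})$, every estimator recovers the RR graph with probability $o(1)$, even if it knows $d$ and $\theta$.*

*Remark* 5: Uncentered Lasso thus loses a factor of order $1/\max\{\rho,v\}$. Since $v\ge\cosh^{-2}(d\theta)$, it is rate-optimal whenever $d\theta$ is bounded, on both sides of the transition. For fixed $d\ge4$ and large $\theta$, the uncentered and centered rates are $e^{(6d-8)\theta}\log p$ and $e^{(4d-4)\theta}\log p$, respectively.

## 4 Proof of the main results

This section states the key results. The appendices contain the complete proofs.

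### 4.1 Sketch of the proof for Theorems 1, 2 and 4(a)

Let $A\ge1\ge\alpha>0$. The following conditions concern the quantities in (5), and are required for all $j\in S$ and $k\notin\mathcal N[r]$.

**Condition 1** (C1): $\|vQ_{SS}^{-1}\|_\infty\le A$ and $\|Q_{kS}-Q_{jS}\|_1\le Av$.

**Condition 2** (C2): $\alpha\rho\le\beta_j\le A\rho$ and $|g_k|\le\lambda-\alpha v\rho$.

The second part of (C1) involves differences of rows, so the long-range term $m^2$ cancels from it.

**Proposition 1** (fixed design). *Suppose $Q$ satisfies (C1) and (C2) at $r$, and let $\eta=\alpha/(25A^3)$. Suppose the sample Gram matrix $\hat Q$ satisfies $|\hat Q_{jk}-Q_{jk}|\le\eta v\rho$ for $j\ne k$, and $|\hat Q_{jj}-Q_{jj}|\le\eta v$. Then (2) has a unique solution and succeeds at $r$.*

*Proof.* See Appendix B.1. ∎

We verify the conditions on infinite graphs and then transfer them to the RR graph.

Let $H_\infty$ be the $d$-regular tree with its plus state. For $3\le\ell<\infty$, let $H_\ell$ be the connected $d$-regular graph whose only cycle has length $\ell$. Give the cycle spins the law $\prod_sP(x_s,x_{s+1})/(1+\rho^\ell)$, and generate the other spins outward with $P$. A *local model* is one such graph or a disjoint union of two, with independent components. We denote its spin law by $\nu$.

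Let $x^+=-x$ if $h>0$ and $\sum_jx_j<0$, and let $x^+=x$ otherwise.

**Proposition 2** (local limit at every pair). *There is a class of* good *graphs, containing the RR graph w.h.p., with the following property. Take any sequence of good graphs with $p\to\infty$, and any two marked vertices in each. Along a subsequence, the marked graphs converge locally to a marked local model, and the law of $x^+$ within any fixed distance of the marks converges to $\nu$. Moreover, $p^{-1}\sum_jx_j^+\to m$ in probability.*

*Proof.* See Appendix B.2. ∎

**Proposition 3** (population conditions). *At every vertex of a local model, (C1) and (C2) hold with $A=100$ in each of the following cases.*

*(a) $Q_{jk}=\nu((x_j-m)(x_k-m))$, $\lambda=\gamma v\rho$ and $\alpha=\gamma/15$. Here either $m=0$ and $0<\gamma\le\frac12$, or $d\ge4$ and $\gamma=\frac12$.*

*(b) $Q_{jk}=\nu(x_jx_k)$, $d\ge4$, $\lambda=\lambda(2/5)$ and $\alpha=1/200$.*

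*(c) $Q_{jk}=\nu(x_jx_k)$, the model has no cycle, $\lambda=\lambda(\gamma)$ with $0<\gamma<1$, and $\alpha=\gamma(1-\gamma)/2$.*

*Proof.* See Appendix B.3. ∎

Bernstein's inequality then gives the upper bounds (Appendix C).

### 4.2 Sketch of the proof for Theorems 3 and 4(b)

Counting graphs gives a lower bound of order $\rho^{-2}\log p$. The other two lower bounds on $n$ come from rare events among many nearly independent edges. A distant spin with an unusually large empirical mean misleads Lasso. Edges never observed in the state $(-,-)$ can be rewired at little cost in likelihood, which misleads every estimator.

**Lemma 3.** *Consider good graphs and $n=O(\log p)$. One can choose a vertex $r$ and $\lceil\sqrt p\rceil$* test edges *that lie in disjoint tree neighborhoods of diverging radius. There is a $\sigma$-field $\mathcal F$ containing the samples on $\mathcal N[r]$, and each sample has a version $\check x=\pm x$ with an $\mathcal F$-measurable sign, such that:*

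*(a) w.h.p. $\check x=x^+$ for all samples;*

*(b) on an $\mathcal F$-event of probability $1-o(1)$, the restrictions of $\check x$ to the test edges are conditionally independent over all samples and edges, with laws $\pi_2+o(1)$ uniformly.*

*Proof.* See Appendix B.4. ∎

The lower bounds are completed in Appendix D.

## 5 Conclusion

The phase transition does not prevent Lasso from selecting an RR graph of degree at least four. It moves the admissible penalties away from zero, and it causes a loss in sample size that centering removes.

Several questions remain. Our constants are not optimized, the penalties depend on $(d,\theta)$, and in the ferromagnetic phase the degree is fixed as $p\to\infty$. For $d=3$ we have not located the temperature at which short cycles first cause failure.

## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

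[2] A. Anandkumar, V. Tan, F. Huang and A. Willsky. High-dimensional structure estimation in Ising models: Local separation criterion. *Ann. Statist.* 40, 2012.

[3] J. Bento and A. Montanari. On the trade-off between complexity and correlation decay in structural learning algorithms. arXiv:1110.1769, 2011.

[4] A. Blanca, R. Gheissari, H. Park and X. Zhang. Uniqueness and mixing in the low-temperature random-cluster model on trees and random graphs. arXiv:2604.20693, 2026.

[5] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[6] A. Decelle and F. Ricci-Tersenghi. Solving the inverse Ising problem by mean-field methods in a clustered phase space with many states. arXiv:1501.03034, 2015.

[7] M. E. Fisher. Critical temperatures of anisotropic Ising lattices II: General upper bounds. *Phys. Rev.* 162, 1967.

[8] A. Galanis and D. Štefankovič. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416, 2026.

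[9] R. Gheissari and A. Sinclair. Low-temperature Ising dynamics with random initializations. *Ann. Appl. Probab.* 33, 2023.

[10] R. B. Griffiths. Correlations in Ising ferromagnets I. *J. Math. Phys.* 8, 1967.

[11] J. H. Kim, B. Sudakov and V. Vu. Small subgraphs of random regular graphs. *Discrete Math.* 307, 2007.

[12] K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Stat.* 2, 2008.

[13] F. Martinelli, A. Sinclair and D. Weitz. Glauber dynamics on trees: Boundary conditions and mixing time. *Comm. Math. Phys.* 250, 2004.

[14] X. Meng, T. Obuchi and Y. Kabashima. Ising model selection using $\ell_1$-regularized linear regression: A statistical mechanics analysis. *NeurIPS*, 2021.

[15] X. Meng, T. Obuchi and Y. Kabashima. On model selection consistency of Lasso for high-dimensional Ising models. *AISTATS*, 2023. arXiv:2110.08500.

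[16] A. Montanari, E. Mossel and A. Sly. The weak limit of Ising models on locally tree-like graphs. *Probab. Theory Related Fields* 152, 2012.

[17] H. C. Nguyen and J. Berg. Mean-field theory for the inverse Ising problem at low temperatures. *Phys. Rev. Lett.* 109, 2012.

[18] P. Ravikumar, M. Wainwright and J. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* 38, 2010.

[19] N. Santhanam and M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory* 58, 2012.

[20] E. Sudderth, M. Wainwright and A. Willsky. Loop series and Bethe variational bounds in attractive graphical models. *NIPS*, 2007.

[21] M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. *NIPS*, 2016.

[22] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2009.

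[23] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

## Appendix A. Proof of Lemma 1

If $h=0$, then $m=0$, $v=1$ and $\rho=t\le1/D$, so the claims are immediate. If $h>0$, differentiating $\tanh f(y)=t\tanh y$ gives

$$\rho=\frac{\sinh2h}{\sinh2Dh}=\frac{t\cosh^2h}{\cosh^2Dh}.$$

The first claim follows from $\sinh2Dh=2\sinh Dh\cosh Dh\ge D\sinh2h\cosh Dh$. The second follows from $v^{-1}=\cosh^2dh\le e^{2h}\cosh^2Dh$ and $h\le\theta$. For $d\ge4$ we have $\sinh2h\le(2/d')\sinh d'h$, so

$$\frac{m\rho}{\sqrt v}=\frac{\sinh dh\,\sinh2h}{\sinh2Dh}\le\frac{\cosh2Dh-\cosh2h}{d'\sinh2Dh}\le\frac{\sinh2Dh-\sinh2h}{d'\sinh2Dh}=\frac{1-\rho}{d'}.\qquad∎$$

## Appendix B. Proofs of the key results

### B.1 Proof of Proposition 1

Let $\Gamma=\hat Q-Q$. Since $d\rho\le2$, we have $\|\Gamma_{SS}\|_\infty\le3\eta v$, and a Neumann series gives $\|v\hat Q_{SS}^{-1}\|_\infty\le2A$. For $k\ne r$ put $e_k=\Gamma_{kr}-\Gamma_{kS}\beta$. Then $|e_k|\le4A\eta v\rho$.

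Define $\hat\beta$ and $\hat g$ by (5) with $\hat Q$ in place of $Q$. Then $\hat\beta-\beta=\hat Q_{SS}^{-1}e_S$, so

$$\|\hat\beta-\beta\|_\infty\le8A^2\eta\rho<\alpha\rho.$$

Hence $\hat\beta>0$. Next, $\hat g_k-g_k=e_k-\hat Q_{kS}(\hat\beta-\beta)$, and this vanishes for $k=j\in S$. Subtracting the two identities gives, for $k\notin\mathcal N[r]$,

$$|\hat g_k-g_k|\le|e_k-e_j|+\|\hat Q_{kS}-\hat Q_{jS}\|_1\|\hat\beta-\beta\|_\infty\le(8A+16A^3)\eta v\rho<\alpha v\rho.$$

So $\hat\beta$, extended by zero, satisfies the optimality conditions with $|\hat g_k|<\lambda$ off $S$. All minimizers have the same residual, so all vanish off $S$. Invertibility of $\hat Q_{SS}$ gives uniqueness. ∎

### B.2 Proof of Proposition 2

Let $R=\lceil(\log\log p)^2\rceil$. Balls of radius $O(R)$ have $p^{o(1)}$ vertices.

Call a directed edge $e=(i,j)$ *clean* if the non-backtracking walks of length at most $R+1$ that start with $e$ end at distinct vertices, all different from $i$. Define messages by

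$$h^0_{(i,j)}=\theta x_j,\qquad h^{s+1}_{(i,j)}=f\Big(\sum_{k\in\mathcal N(j)\setminus i}h^s_{(j,k)}\Big).$$

For a clean edge, $h_e^R$ is the field on $x_i$ obtained by summing out the tree beyond $e$ with its leaves fixed. With $F(y)=f(Dy)$, the iterates of $F$ give

$$|h_e^s|\le F^s(\theta)\downarrow h. \tag{7}$$

The *type* of $x$ is the empirical law of $(x_i,x_j)$ over directed edges. Call $x$ *$\eta$-typical* if the type of $x^+$ is within $\eta$ of $\pi_2$, and $|h^R_e(x^+)-h|\le\eta$ for every clean $e$. Given a sequence $\eta_p\to0$, call $G$ *good* if:

- (G1) every ball of radius $10R$ has at most one cycle, and at least half of these balls are trees;
- (G2) $\mu_G(x\text{ is not }\eta_p\text{-typical})\le1/p$.

We work in the configuration model, which is simple with probability bounded away from zero and is uniform given simplicity [23]. The expected number of connected subgraphs with $O(R)$ vertices, minimum degree at least two, and one more edge than vertices is $p^{-1+o(1)}$. The expected number of cycles of length $O(R)$ is $p^{o(1)}$. Thus (G1) holds w.h.p.

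Steps 1–4 prove that (G2) holds w.h.p. for each fixed $\eta>0$. It therefore holds for some $\eta_p\to0$.

**Step 1: first moment.** For a type $q$ with marginal $q_1$, Stirling's formula gives

$$\mathbb E\sum_{x\text{ of type }q}W_G(x)\le p^{O(1)}e^{p\Phi(q)},\qquad \Phi(q)=\frac d2\big(\theta\,\mathbb E_q[xx']+\operatorname{Ent}(q)\big)-D\operatorname{Ent}(q_1),$$

where $\operatorname{Ent}$ is Shannon entropy. For a given mean $u\in(-1,1)$, the unique maximizer is $q\propto e^{\theta xx'+y(x+x')}$, where $u=\tanh(y+f(y))$. Along this curve,

$$\frac{\mathrm d\Phi}{\mathrm du}=-d\,y+D(y+f(y))=Df(y)-y.$$

This is positive for $0<y<Dh$ and negative for $y>Dh$. By symmetry and continuity, the only maximizers of $\Phi$ are $\pi_2$ and its spin flip. Write $\Phi^*=\Phi(\pi_2)$.

**Step 2: a lower bound on $Z_G$.** Put $y_j=x_j-m$. For every $d$-regular graph,

$$W_G(x)=e^{p\Phi^*}\prod_j\pi(x_j)\prod_{\{j,k\}\in E}(1+\rho y_jy_k/v). \tag{8}$$

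Indeed, by (4) the fields on the right cancel, so the two sides are proportional. Their logarithms are affine functions of the type, and evaluating these at $\pi_2$ identifies the constant.

For $s\ge1$, the moment $\mathbb E_\pi(-y)^s$ is a positive multiple of $(1+m)^{s-1}+(-1)^s(1-m)^{s-1}$, which is nonnegative. Expanding the product over edges and summing over $x$ therefore gives $Z_G\ge e^{p\Phi^*}$.

Let $\mathbb P_q$ be the uniform law on pairs (matching, spins) of type $q$. There are $O(p^2)$ types, so Steps 1 and 2 give

$$\mathbb E\big[\mathbf 1_{\text{simple}}\,\mu_G(\text{not }\eta\text{-typical})\big]\le p^{O(1)}\max_q e^{p(\Phi(q)-\Phi^*)}\,\mathbb P_q(\text{not }\eta\text{-typical}). \tag{9}$$

Types outside any fixed neighborhood of the maximizers contribute exponentially little. If $h=0$, then (7) finishes the proof of (G2). Otherwise we may assume $\eta<h$. By symmetry and (7), it suffices to bound $\mathbb P_q(e\text{ is clean and }h_e^R<h-\eta)$ for $q$ near $\pi_2$.

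**Step 3: a tail bound on the tree.** Let $P_\delta$ be the kernel with $P_\delta(x,+)=P(x,+)-\delta$. Like $P$, it is monotone. Let $\epsilon_s(\delta)$ be the probability that $h_e^s<h-\eta$, when the tree beyond $e=(i,j)$ is generated by $P_\delta$ from $x_i=-1$.

For the stationary $P$-chain, the conditional mean of $x_i$ given the leaves is $\tanh(Dh+h^s_e)$. Its expectation is $m=\tanh(Dh+h)$. Together with (7), this forces $h_e^s\to h$ in probability. Since $\pi(-1)>0$, we get $\epsilon_s(0)\to0$.

Since $F^J(h-\eta)\to h$, we can fix $J$ with $F^J(h-\eta)-2\theta t^J\ge h-\eta$. The message $h_e^{s+J}$ is an increasing function of $D^J$ messages of depth $s$, and is $t^J$-Lipschitz in each. If at most one of them is below $h-\eta$, then $h_e^{s+J}\ge h-\eta$. These messages are independent given the spins at their tails, so monotonicity yields

$$\epsilon_{s+J}(\delta)\le D^{2J}\epsilon_s(\delta)^2.$$

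Choose $s_0$, and then $\delta>0$ by continuity, so that $D^{2J}\epsilon_s(\delta)\le\frac12$ for $s_0\le s<s_0+J$. Iteration gives

$$\epsilon_R(\delta)\le2^{-2^{\lfloor(R-s_0)/J\rfloor}}=p^{-\omega(1)}.$$

**Step 4: comparison with the tree.** Under $\mathbb P_q$, fix the spins and reveal the matching breadth-first from a half-edge. Stop if a vertex is met twice, since the edge is then not clean.

Unrevealed half-edges with the same spin are exchangeable, and only $p^{o(1)}$ are revealed. A half-edge with spin $x$ is therefore matched to a plus spin with conditional probability $q(x,+)/q_1(x)+o(1)$. For $q$ close enough to $\pi_2$, this is at least $P_\delta(x,+)$. So the revealed spins can be coupled to dominate the chain of Step 3.

A union bound over the $dp$ half-edges shows that (9) is $p^{-\omega(1)}$. Markov's inequality gives (G2).

**Step 5: the local limit.** The convergence of the magnetization follows from (G2). By compactness and (G1), a subsequence of the marked graphs converges to a local model.

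Let $B_L$ be the set of vertices within distance $L$ of the marks. Fix $L_0$ so that, in the limit graph, $B_{L_0}$ contains every cycle and is connected within each component. Fix $L>L_0$. By the formula for $P$, the restriction of $\nu$ to $B_L$ is the Ising law on $B_L$ with a field $h$ for every outgoing edge.

In the finite graph, take the subgraph induced on $B_{L+R+1}$ and collapse $B_L$ to one vertex, discarding its internal edges. Before the collapse, (G1) leaves two possibilities: one component with at most one cycle, or two components with at most one cycle each. Since $B_L$ has at most two components, the collapsed graph has cycle rank at most two in either case. Hence all but at most four edges leaving $B_L$ are clean and lead into separate tree components. Call the others exceptional.

Condition on the spins outside $B_{L+R}$. If $h>0$, orient the configuration by the sign of their sum. On typical configurations this agrees with $x^+$, because $|B_{L+R}|=o(p)$. With probability $1-o(1)$, every non-exceptional edge then supplies a field $h+o(1)$.

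Condition also on the outer endpoints of the exceptional edges. Up to $o(1)$, the law on $B_L$ is now $\nu$ reweighted by a function of at most four spins at distance $L$ from the marks. This function takes values in $[e^{-8\theta},e^{8\theta}]$.

By the copy-or-redraw description of $P$, changing the spins on $B_{L_0}$ changes the conditional $\nu$-law of those four spins by at most $4\rho^{L-L_0}$ in total variation. The reweighting therefore changes the law on $B_{L_0}$ by $O_\theta(\rho^{L-L_0})$. Let $p\to\infty$ and then $L\to\infty$. Since $L_0$ can be arbitrarily large, the proposition follows. ∎

### B.3 Proof of Proposition 3

**Moments.** Each vertex $k$ off the cycle has a parent $k^-$, its neighbor toward the cycle. In $H_\infty$, let parents point toward a fixed end. Put

$$y_j=x_j-m,\qquad M_{jk}=\nu(y_jy_k)/v,\qquad w_j=-m\,\nu(y_j)/v.$$

Since $y_j^2=v-2my_j$,

$$M_{jj}=1+2w_j,\qquad \nu(x_jx_k)=m^2+vK_{jk},\qquad\text{where }K_{jk}=M_{jk}-w_j-w_k. \tag{10}$$

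The Markov property gives $\nu(y_k)=\rho\,\nu(y_{k^-})$. It also gives $M_{jk}=\rho M_{jk^-}$ unless $j$ is $k$ or a descendant of $k$.

In the orthonormal eigenbasis of $P$, multiplication by the spin is $\begin{pmatrix}m&\sqrt v\\ \sqrt v&-m\end{pmatrix}$. Taking traces shows that cycle vertices $j,k$ that are $s$ steps apart satisfy

$$\nu(y_j)=-\frac{2m\rho^\ell}{1+\rho^\ell},\qquad w_j=w:=\frac{2m^2\rho^\ell}{v(1+\rho^\ell)},\qquad K_{jk}=\kappa_s:=\frac{\rho^s+\rho^{\ell-s}}{1+\rho^\ell}.$$

For $H_\infty$ set $w=0$. We have

$$\kappa_{s-1}+\kappa_{s+1}=(\rho+\rho^{-1})\kappa_s,\qquad \rho\le\kappa_1\le\frac{\rho}{1-\rho+\rho^2}\le\frac43\rho. \tag{11}$$

For $2\le s\le\ell-2$, the recursion and $\kappa_3\le\kappa_1$ give $\kappa_s\le\kappa_2\le\frac45\kappa_1$.

If $d\ge4$, then $\rho\le\frac13$, and Lemma 1 gives

$$w\le2\rho^{\ell-2}(1-\rho)^2/d'^2,\qquad\text{so}\qquad 2w\le\rho(1-\rho)^2\le\tfrac4{27}. \tag{12}$$

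In the same way, $0\le M_{jk}\le4m^2\rho^6/v\le\rho^4$ across components. If $d=3$, the hypotheses of the proposition force every $\nu(y_j)$ to vanish. In all cases,

$$0\le M_{jk}\le\tfrac43\rho+2w\le\min\{3\rho,\tfrac23\}\qquad(j\ne k). \tag{13}$$

Equations (10), (12) and (13), with $d\rho\le\frac32$, give the second part of (C1).

Call the children of $r$ *outer* neighbors, denoted $j,j'$. Call its other neighbors *inner*, denoted $i,i'$. The set $I$ of inner neighbors consists of the parent of $r$, or of its two cycle neighbors. A vector on $S$ is *symmetric* if it has one value $a$ on the inner neighbors and one value $b$ on the outer ones. A vertex $k\notin\mathcal N[r]$ in the component of $r$ is a *core* vertex if it lies on the cycle or is an ancestor of $r$.

#### Case (c)

Let $Q^0$ be the tree matrix of Lemma 2. Then $Q^0_{SS}/v=(1-\rho^2)\mathrm{Id}+(\rho^2+m^2/v)\mathbf 1\mathbf 1^T$. So for some $\tau\in[0,1]$,

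$$v(Q^0_{SS})^{-1}=\frac{\mathrm{Id}-\tau\mathbf 1\mathbf 1^T/d}{1-\rho^2},\qquad \|v(Q^0_{SS})^{-1}\|_\infty\le\frac{2-2/d}{1-\rho^2}\le2. \tag{14}$$

Condition (C2) follows from Lemma 2, with distance $\infty$ across components, because $\rho\le\frac12$ and $d\rho\le1+D\rho^2\le\frac32$.

#### Case (a)

*The inverse.* Let $d\ge4$. The diagonal entries of $M_{SS}$ are at least $1$. The off-diagonal sum of an inner row is at most $(\frac43\rho+\frac4{27})(2-\rho)\le\frac{80}{81}$. That of an outer row is at most $2\rho M_{ri}+D\rho^2M_{rr}\le\frac{63}{81}$. Diagonal dominance gives $\|M_{SS}^{-1}\|_\infty\le81$.

If $d=3$, then $m=0$ and $t\le\frac12$. Each spin has conditional variance at least $\cosh^{-2}3\theta>\frac18$ given the others. So the diagonal entries of the positive definite matrix $M_{SS}^{-1}$ are at most $8$, and $\|M_{SS}^{-1}\|_\infty\le24$.

*The coefficients.* The solution is symmetric. Put $z=\gamma\rho$, $o=d-|I|$, $u=1-o\rho b$, and

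$$\Sigma=\sum_{i'\in I}M_{ii'},\qquad N=M_{jj}-\rho^2M_{rr},\qquad U=M_{rr}-|I|M_{ri}^2/\Sigma.$$

Then $1\le\Sigma\le3$, $\frac34\le N\le1$, and $o\rho^2U\le\rho M_{rr}\le\frac12$. The equations for $\beta$ are

$$z=uM_{ri}-a\Sigma,\qquad z=\rho(uM_{rr}-|I|aM_{ri})-Nb.$$

Eliminating $a$ gives

$$\frac b\rho=\frac{U-\gamma+\gamma\rho|I|M_{ri}/\Sigma}{N+o\rho^2U}.$$

The numerator is at most $U$. It is at least $\frac16$, as we check in three cases.

- If $r$ is off the cycle, then $U=1-\rho^2+2\rho(1-\rho)w_i\ge\frac34$.
- Let $r$ be on the cycle and $d\ge4$. We have $U=\min_{a}\nu\big((y_r-a\sum_Iy_i)^2\big)/v$, and $M=K+2w\mathbf 1\mathbf 1^T$ on the cycle. So $U\ge1-2\rho\kappa_1/(1+\rho^2)\ge\frac{11}{15}$.
- Let $r$ be on the cycle and $d=3$. The numerator equals $1-\gamma-\frac{2\rho}{1+\rho^2}(\kappa_1-\gamma\rho)$, which is at least $1-\gamma-\frac25(\frac43-\gamma)\ge\frac16$.

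Thus $\rho/12\le b\le2\rho$, and $1\ge u\ge N/(N+o\rho^2U)\ge\frac35$. Since $M_{ri}\ge\rho$, the first equation gives $\rho/30\le a\le M_{ri}$.

*The residual correlations.* If $r$ is off the cycle, a core vertex has $g_k=\lambda M_{ik}/M_{ii}\in[0,\frac23\lambda]$.

If $r$ is on the cycle, core vertices exist only for $\ell\ge4$. By (11), the one at position $s$ has

$$g_k/v=z_0+(z-z_0)\kappa_s/\kappa_1,\qquad z_0=2w(u-2a).$$

Here $z_0=0$ if $m=0$. Otherwise $|z_0|\le2w\le\frac4{27}\rho\le z/3$, by (12). So $|g_k|\le\frac{13}{15}\lambda$.

Every other vertex outside $\mathcal N[r]$ in this component has $g_k=\rho g_{k^-}$, so $|g_k|\le\lambda/2$. In the other component, $g_k=0$ if $m=0$, and otherwise $|g_k|/v\le\rho^4\max\{1,3d\rho\}\le z/3$. This proves (C2).

#### Case (b)

Put $\beta_*=\beta_{2/5}$, and let $\Delta=(Q-Q^0)/v$ on $\mathcal N[r]$. We have

$$\frac{0.6\rho}{1+\rho}\le\beta_*\le\frac{0.6\rho}{1+3\rho^2},\qquad d\beta_*\le0.6.$$

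Let $\xi(\beta)=\Delta_{Sr}-\Delta_{SS}\beta$, and let $\bar\xi$ be the average of its entries. By (14), the solution of (5) is a fixed point of

$$\mathcal T(\beta)=\beta_*\mathbf 1+\frac{\xi-\tau\bar\xi\mathbf 1}{1-\rho^2}.$$

The diagonal of $\Delta$ vanishes. The moment formulas give its other entries:

| Position of $r$ | $\Delta_{ri}$ | $\Delta_{rj}$ | $\Delta_{ii'}$ | $\Delta_{ij}$ | $\Delta_{jj'}$ |
|---|---|---|---|---|---|
| off the cycle | $-\psi$ | $-\rho\psi$ | none | $-(1+\rho)\psi$ | $-2\rho^2\psi$ |
| on the cycle | $\phi$ | $-\psi$ | $(\rho+\rho^{-1})\phi$ | $\rho\phi-\psi$ | $-2\rho\psi$ |

Here $\psi=(1-\rho)w_i$ and $\phi=\kappa_1-\rho$. By (12) and the formula for $\kappa_1$,

$$0\le\psi\le2\rho(1-\rho)^3/d'^2,\qquad 0\le\phi\le\rho^2(1-\rho^2). \tag{15}$$

On the cycle, an inner row of $\Delta_{SS}$ has absolute sum at most $\rho+\max\{d'\rho^3,\rho(1-\rho)^3\}<0.44$. An outer row has sum at most $2\max\{\rho^3,\psi\}+2\psi<0.22$. Off the cycle, every row has sum at most $Dw\le\frac29$.

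By (14), $\mathcal T$ is therefore a contraction, and $\|vQ_{SS}^{-1}\|_\infty\le2/(1-0.88)<17$. This proves (C1).

At the fixed point, put $\sigma=1-\mathbf 1^T\beta$, and define $\zeta$ by $\lambda=m^2\sigma+v\zeta$. Summing the equations and using (6) gives

$$\mathbf 1^T\beta-d\beta_*=\frac{d\bar\xi}{1+D\rho^2+dm^2/v},\qquad \zeta=0.4\rho+\frac{m^2}v(\mathbf 1^T\beta-d\beta_*).$$

Consequently,

$$\sigma\ge0.4-d\max\{\bar\xi,0\},\qquad \zeta\ge0.4\rho+\min\{\bar\xi,0\}. \tag{16}$$

We now show that $\mathcal T$ maps symmetric vectors with $a,b\in[0,\rho]$ to symmetric vectors with entries in $[\rho/30,\rho]$. The fixed point then has its entries in $[\rho/30,\rho]$.

*The coefficients when $r$ is off the cycle.* Using $D\rho\le1$,

$$\xi_i=\psi\big(-1+(1+\rho)Db\big)\in[-\psi,\rho\psi],$$
$$\xi_j=\psi\big(-\rho+(1+\rho)a+2\rho^2d'b\big)\in[-\rho\psi,\rho\psi].$$

So $-\psi/2\le\bar\xi\le\rho\psi$, and every entry of $\mathcal T(\beta)$ lies in $[\beta_*-w_i,\ \beta_*+\frac58w_i]$. By (12), this interval is contained in $[\rho/15,\rho]$. At the fixed point, (16) gives

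$$\sigma\ge\tfrac2{15},\qquad\zeta\ge0.15\rho. \tag{17}$$

*The coefficients when $r$ is on the cycle.* Using $d'\rho\le1-\rho$,

$$\xi_i=\phi\big(1-(\rho+\rho^{-1})a-\rho d'b\big)+\psi d'b\in[-\rho\phi,X],\qquad X:=\phi+d'\rho\psi,$$
$$\xi_j=-2\rho\phi a-\psi\big(1-2a-2\rho(d'-1)b\big)\in[-Y,0],\qquad Y:=2\rho^2\phi+\psi.$$

The last bracket is at least $(1-2\rho)^2$, which gives $\xi_j\le0$. For $\rho\le\frac13$, (15) yields

$$\frac X{\rho(1-\rho)}\le\rho(1+\rho)+\rho(1-\rho)^2\le0.6,\qquad \frac Y{\rho(1-\rho)}\le2\rho^3(1+\rho)+\frac{(1-\rho)^2}2\le0.5.$$

For an outer entry, $\xi_j-\tau\bar\xi$ lies between $\xi_j$ and $\frac2d(\xi_j-\xi_i)$. It is therefore in $[-0.55\rho(1-\rho),\ \rho\phi]$. So the outer entry of $\mathcal T(\beta)$ is at least $0.05\rho/(1+\rho)\ge\rho/30$, and at most $0.6\rho+\rho^3\le\rho$.

For an inner entry, $\xi_i-\tau\bar\xi$ lies between $\xi_i$ and $\frac{d'}d(\xi_i-\xi_j)$. It is at least $-\rho\phi$, so the entry is at least $\beta_*-\rho^3\ge\rho/3$. For the upper bound, note that $\frac{d'}d(1+2\rho^2)\le1$, and that (15) gives

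$$d'\rho\psi\le\tfrac14\rho(1-\rho)^2,\qquad \tfrac{d'}d(1+d'\rho)\psi\le\tfrac14(1+2\rho)\rho(1-\rho)^3.$$

Hence

$$\max\{X,\tfrac{d'}d(X+Y)\}\le\phi+\tfrac14\rho(1-\rho)(1-\rho^2).$$

Also $(1-\rho)(1+3\rho^2)\ge1-\rho+2\rho^2\ge\frac78$, so $\beta_*\le\frac34\rho(1-\rho)$. The inner entry is thus at most $\beta_*+\rho^2+\frac14\rho(1-\rho)\le\rho$.

Finally, $d\bar\xi\le2X\le\frac4{15}$ and $\bar\xi\ge-\rho\phi-d'\psi/4$. At the fixed point, (16) gives

$$\sigma\ge\tfrac2{15},\qquad \zeta-\psi d'b\ge\rho\big(0.4-\rho^2-(1-\rho)^3(\tfrac14+\rho)\big)\ge\frac\rho{40}. \tag{18}$$

The last step holds because $(1-\rho)^3(\frac14+\rho)$ is maximal at $\rho=\frac1{16}$, where it is below $0.26$.

*The residual correlations.* Let $\mathcal R=x_r-\sum_{l\in S}\beta_lx_l$, so that $g_k=\nu(\mathcal Rx_k)$. Put

$$g_\infty=m\,\nu(\mathcal R)=m^2\sigma-v\Big(w_r-\sum_{l\in S}\beta_lw_l\Big),\qquad z=\frac{\lambda-g_\infty}v.$$

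Since $vw\le m^2/14$, we have $g_\infty\ge m^2(\sigma-\frac1{14})\ge0$. The bracket above is nonnegative on the cycle, and is at least $-\rho^2w_i$ off it. So (17) and (18) give $z\ge\rho/40$. There are four kinds of vertices $k\notin\mathcal N[r]$.

1. *Core vertices, with $r$ off the cycle.* For these, and for $k=i$,
$$g_k-g_\infty=v(uM_{ik}-\sigma w_k),\qquad u=\rho-a-D\rho^2b.$$
Taking $k=i$ shows that $u>0$. Since $M_{ik}\le\frac23M_{ii}$ and $w_k\ge w_i$, we get $g_k\le\lambda-vz/3$. Also $g_k\ge m^2(\sigma-\frac{1+\sigma}{14})\ge0$.

2. *Core vertices, with $r$ on the cycle.* At position $s$, an outer neighbor has $K_{jk}=\rho\kappa_s-\psi$. So (11) gives
$$g_k=m^2\sigma+v\psi d'b+v(\zeta-\psi d'b)\kappa_s/\kappa_1.$$
By (18), $0\le g_k\le\lambda-v\rho/200$.

3. *Other vertices of the same component.* Here $g_k=(1-\rho)g_\infty+\rho g_{k^-}$. By induction, $0\le g_k\le\lambda-\frac23vz$.

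4. *Vertices of the other component.* Here $g_k=\nu(x_k)\nu(\mathcal R)$ and $0\le\nu(x_k)\le m$. So $0\le g_k\le g_\infty$.

This proves (C2). ∎

### B.4 Proof of Lemma 3

By (G1), one can greedily select $p^{1-o(1)}$ disjoint balls of radius $10R$ that are trees. Let $r$ be the center of one of them, and take an edge at the center of each of $\lceil\sqrt p\rceil$ others.

Let $\mathcal F$ be generated by the spins, in all samples, at distance greater than $R$ from the test edges. If $h>0$, orient each sample by the sign of the sum of these spins. If $h=0$, put $\check x=x$.

Only $p^{1/2+o(1)}$ spins are omitted. By (G2), all samples are typical with probability at least $1-n/p$. In that case $\check x=x^+$, and all messages entering the test edges equal $h+o(1)$. The condition on the messages is $\mathcal F$-measurable. The Markov property and (4) then give (b). ∎

## Appendix C. Proofs of Theorems 1, 2 and 4(a)

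### C.1 Proof of Theorem 1

Let $Q^*_{jk}=\mu_G(x_jx_k)$, which is unchanged when $x$ is replaced by $x^+$. Parts (a), (b) and (c) of the theorem use Proposition 3(b), 3(a) and 3(c), respectively.

We claim that, for large $p$, the matrix $Q^*$ of every good graph satisfies (C1) and (C2) at every vertex, with constants $(2A,\alpha/2)$. Otherwise there is a sequence of violating pairs $(r,k)$. Each inequality depends continuously on the entries indexed by $\mathcal N[r]\cup\{k\}$. Passing to the limit by Proposition 2 then contradicts Proposition 3.

For part (c), apply the same argument to a sequence of counterexamples whose girth tends to infinity. Its limits have no cycle, so a suitable $g_0$ exists. The event that the girth is at least $g_0$ has probability bounded away from zero [23]. The conditioned graph is therefore still good w.h.p.

The same compactness argument and (10) give, uniformly in $j\ne k$,

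$$\operatorname{Var}(x_jx_k)\le2(1-Q^*_{jk})\le4v.$$

The diagonal of $\hat Q$ is exact. By Bernstein's inequality and a union bound, the hypothesis of Proposition 1 fails with probability at most

$$p^2\exp(-n\eta^2v\rho^2/10).$$

In the three parts, $\eta$ is an absolute multiple of $1$, $\lambda/t$ and $\gamma(1-\gamma)$, respectively. This gives the stated sample sizes. ∎

### C.2 Proof of Theorem 2

Here $v=1$ and $\rho=t$. Let $Q$ have diagonal entries $1$, entries $t$ on the edges, and zeros elsewhere. Put $\epsilon=1/2400$.

Then $\|Q_{SS}-\mathrm{Id}\|_\infty\le\chi t\le\epsilon$. So (5) gives $t/4\le\beta_j\le t$, and $|g_k|\le\chi t^2\le t/4$ off $\mathcal N[r]$. Thus (C1) and (C2) hold with $A=2$ and $\alpha=\frac14$, and Proposition 1 applies with $\eta=1/800$.

Griffiths' inequalities [10] say that correlations are nonnegative and increase when edges are added. Hence $Q^*_{jk}\ge Q_{jk}$. Fisher's inequality [7] bounds $Q^*_{jk}$ by the sum of $t^{\text{length}}$ over self-avoiding paths from $j$ to $k$.

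There are at most $\frac32\chi D^{s-2}$ such paths of length $s\ge2$: choose the first $s-2$ steps, and then a common neighbor with $k$. Therefore

$$0\le Q^*_{jk}-Q_{jk}\le\frac{3\chi t^2}{2(1-Dt)}\le\frac{\eta t}2.$$

By Hoeffding's inequality, all entries of $\hat Q-Q^*$ are at most $\eta t/2$ in absolute value, except with probability $p^2e^{-n\eta^2t^2/8}$. ∎

### C.3 Proof of Theorem 4(a)

Products of centered spins are unchanged by a global flip, and $p^{-1}\sum_jx^+_j\to m$. So the population Gram matrix of the centered samples has local limits $vM$. As in C.1, Proposition 3(a) shows that it satisfies (C1) and (C2) with absolute constants.

For $j\ne k$, the identity $y^2=v-2my$ and (13) give

$$\nu(y_j^2y_k^2)=v^2(1+2w_j+2w_k)+4m^2vM_{jk}\le2v^2+12v\rho,\qquad \nu(y_j^4)\le5v.$$

By compactness, twice these bounds hold uniformly on large good graphs. Centered products are at most $4$ in absolute value.

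Apply Bernstein's inequality with tolerance $\eta v\rho$ off the diagonal and $\eta v$ on it. The exponents are at least $cnv\rho^2/(v+\rho)$ and $cnv$, respectively. Both are at least $\frac c2n\rho\min\{\rho,v\}$. A union bound and Proposition 1 finish the proof. ∎

## Appendix D. Proofs of Theorems 4(b) and 3

### D.1 Proof of Theorem 4(b)

**The case $\rho\le v$.** Let $\mathcal I=\mathbb E_{\pi_2}\log(1+\rho yy'/v)$. Jensen's inequality gives $\mathcal I\le\log(1+\rho^2)\le\rho^2$. Let $\bar\pi$ be the average of $\pi^{\otimes p}$ and its spin flip. By (8) and $Z_G\ge e^{p\Phi^*}$, every typical $x$ satisfies

$$\mu_G(x)\le2\bar\pi(x)\exp\{\tfrac{dp}2(\mathcal I+o(1))\}.$$

There are $\exp\{(1+o(1))\frac{dp}2\log p\}$ regular graphs of degree $d$ [23]. Sum the bound over the disjoint decision regions of an estimator, conditioning on any internal randomness. Its success probability is at most

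$$o(1)+\frac np+2^n\exp\Big\{\frac{dp}2\Big(n(\mathcal I+o(1))-(1+o(1))\log p\Big)\Big\}.$$

This tends to $0$ when $n\le\log p/(4\rho^2)$.

**The case $\rho>v$.** Now $\pi_2(-,-)=\frac14((1-m)^2+v\rho)\le v\rho/2$. Call a test edge of Lemma 3 *quiet* if $\check x$ never equals $(-,-)$ on it. Conditionally on $\mathcal F$, the test edges are independently quiet, each with probability at least $e^{-nv\rho}\ge p^{-1/4}$. So w.h.p. at least $p^{1/5}$ are quiet.

Take two quiet edges $\{i,i'\}$ and $\{j,j'\}$, and replace them by $\{i,j\}$ and $\{i',j'\}$. The result is a simple $d$-regular graph $G'$. On every $d$-regular graph,

$$\sum_{\{k,l\}\in E}x_kx_l=4\,\#\{(-,-)\text{ edges}\}+d\sum_kx_k-\frac{dp}2.$$

Applying this to $\check x$ shows that $W_{G'}\ge W_G$ on every sample. By Proposition 2 and (4), uniformly over pairs of test edges,

$$\frac{Z_{G'}}{Z_G}\to\mathbb E_{\pi_2\otimes\pi_2}\,e^{\theta(x_ix_j+x_{i'}x_{j'}-x_ix_{i'}-x_jx_{j'})}=1.$$

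So the likelihood of each such $G'$ is at least $e^{-o(n)}=p^{-o(1)}$ times that of $G$. There are at least $p^{1/5}$ of these graphs, and the prior is uniform. Hence w.h.p. the posterior probability of the true graph is at most $p^{-1/6}$. Every estimator is therefore correct with probability at most $p^{-1/6}+o(1)$. ∎

### D.2 Proof of Theorem 3

Lasso with any tuning rule is an estimator. By Theorem 4(b), after passing to subsequences, we may assume that $n>\log p/(4\rho^2)$. In particular $n\to\infty$.

On any fixed number of prescribed vertices, $\hat Q-Q^*\to0$ in probability. Success at $r$ requires $\lambda_r\le1$, since otherwise the solution is zero. It also requires

$$\hat\beta_S>0,\qquad \hat g_j=\lambda_r\ \ (j\in S),\qquad \hat g_k\le\lambda_r\ \ (k\notin\mathcal N[r]). \tag{19}$$

The limit of $\hat Q_{SS}$ is positive definite, because $\nu$ has full support. So the quantities in (19) converge to those in (5), uniformly over $\lambda_r\in[0,1]$.

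**Part (a).** Choose $r$ and $k$ with disjoint tree balls of radius $10R$, and write $\lambda_r=\lambda(\gamma)$. By Lemma 2, the first condition in (19) forces $\gamma\le1+o(1)$. The last condition forces $\gamma\ge-o(1)$.

**Part (b).** By Lemma 1 and $v=\cosh^{-2}dh$, there is an absolute $v_0>0$ such that $v<v_0$ implies $m\ge\frac34$ and $d\rho\le\frac14$. Take $c=\min\{v_0/4,1/40\}$. The case $v\ge v_0$ follows from Theorem 4(b), so assume $v<v_0$. Put $m'=m+4v\rho$. Then $m'<1$, because $1-m\ge v/2$ and $\rho\le\frac1{12}$.

Take $r$ and $\mathcal F$ from Lemma 3. For one endpoint $k$ of each test edge, consider the event

$$\mathcal A_k=\big\{\,|\hat Q_{jk}-m'\,\widehat{\mathbb E}\check x_j|\le n^{-1/3}\ \text{ for all }j\in\mathcal N[r]\,\big\}.$$

Let $\mathbb P'$ make the $n$ values of $\check x_k$ independent with mean $m'$. Hoeffding's inequality gives $\mathbb P'(\mathcal A_k)\to1$. Bounding relative entropy by the chi-square divergence, the relative entropy $\mathrm{KL}$ of $\mathbb P'$ from the true conditional law is at most $n(16v\rho^2+o(1))$. The data-processing inequality gives

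$$\log\frac1{\mathbb P(\mathcal A_k\mid\mathcal F)}\le\frac{\mathrm{KL}+\log2}{\mathbb P'(\mathcal A_k)}\le17nv\rho^2\le\frac{17}{40}\log p.$$

These $\lceil\sqrt p\rceil$ events are conditionally independent, so w.h.p. one of them occurs. For that $k$, we have $\hat Q_{jk}=mm'+o(1)$ for all $j\in\mathcal N[r]$.

If Lasso succeeds at $r$, part (a) shows that $\lambda_r=\lambda(\gamma)$ with $-o(1)\le\gamma\le1+o(1)$. Then

$$\hat g_k-\lambda_r=4mv\rho(1-d\beta_\gamma)-\gamma v\rho+o(1)\ge\tfrac54v\rho-o(1)>0,$$

which contradicts (19).

**Part (c).** Let $d=3$. As $\theta\to\infty$, we have $h\to\infty$ and $\rho=1/(2\cosh2h)\to0$. On $H_3$,

$$w=\frac{2\rho^3\sinh^23h}{1+\rho^3}\to\frac12.$$

Take $\theta$ so large that $7\rho<w\le1$.

Suppose a good graph has a triangle. Let $r$ be a vertex outside the triangle and adjacent to it, and let $k$ be a distant vertex with a tree neighborhood. In the notation of B.3, $g_k=g_\infty$. So the limit of (19) requires $\beta\ge0$ and some $z\ge0$ such that

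$$z=M_{rl}-w_l-\sum_{l'\in S}\beta_{l'}(M_{ll'}-w_l)\qquad\text{for all }l\in S.$$

For an outer neighbor $j$, we have $M_{jl'}\ge\rho^2\ge w_j$ and $M_{jj}-w_j\ge1$. Hence $\beta_j\le M_{rj}\le2\rho$. The inner neighbor has $w_i=w$, so its equation gives

$$z\le\rho(1+2w)-w+4\rho w\le7\rho-w<0.$$

This is a contradiction. Thus the probability that $G$ has a triangle and Lasso succeeds tends to $0$. The number of triangles in a random cubic graph converges in law to a Poisson variable with mean $4/3$ [23], which gives the bound $e^{-4/3}+o(1)$. ∎
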